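\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bXi}{\mathbf{\Xi}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\ep}{\varepsilon}

\title{\Large\bfseries Minimax estimators of a normal mean matrix that nearly attain the best invariant risk when the covariance matrix is unknown\thanks{{\it Mathematics Subject Classification.} Primary: 62H12, Secondary: 62C20. {\it Key words and phrases.} oracle inequality, singular value shrinkage, complex Wishart distribution}}
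\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}\noindent
The mean matrix of a complex or real normal distribution is estimated under invariant loss, the covariance matrix being unknown. Starting from Konno's unbiased risk estimate for a class of invariant estimators, an estimator is constructed that is exactly minimax and whose risk is close to that of the best member of the whole class at every parameter value. The bound is nonasymptotic and needs no assumption on the rank or the spectrum of the mean. The estimator can be made to retain almost all the risk reduction of any given minimax member of the class. When the Wishart degrees of freedom are large enough, a lower bound shows that the excess risk is of optimal order up to a logarithmic factor.
\end{abstract}

\section{Introduction}
Complex normal and Wishart matrices are standard models in signal processing, and their real counterparts give the canonical form of multivariate regression. In both settings shrinkage improves on the maximum likelihood estimator of the mean matrix. Konno~\cite{K13} obtained an unbiased risk estimate for a large invariant class in the complex case, parallel to the real result in~\cite{K91}, and deduced sufficient conditions for minimaxity. Such conditions compare an estimator with maximum likelihood. The aim here is to find one minimax estimator that also competes with every other member of the class.

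We observe independent matrices
\begin{equation}\label{model}
 \Z:\,m\times p\sim N_{m\times p}(\bXi,\,\bI_m\otimes\bSig),\qquad
 \bS:\,p\times p\sim W_p(\bSig,\,n),\qquad n>p,
\end{equation}
which are both complex ($\beta=2$) or both real ($\beta=1$). The mean $\bXi$ and the positive definite matrix $\bSig$ are unknown. A known row covariance $\mathbf K$, as in~\cite{K13}, is removed by passing to $\mathbf K^{-1/2}\Z$. The loss is $\Tr\{\bSig^{-1}(\widehat\bXi-\bXi)^*(\widehat\bXi-\bXi)\}$, under which $\Z$ is minimax with constant risk $mp$. Put
\[
 \ep=\frac2\beta-1,\quad q=\min(m,p),\quad \nu=n-p+q,\quad N=m+n,\quad \kappa=\frac{\nu}{n-p}.
\]
We assume $|m-p|>\ep$. In the complex case this is the condition $m\ne p$ of~\cite{K13}.

Let $f_1<\dots<f_q$ be the nonzero eigenvalues of $\Z\bS^{-1}\Z^*$, with spectral projections $\mathbf\Pi_k$, and write $f=(f_1,\dots,f_q)$. Konno's class consists of the estimators
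\begin{equation}\label{class}
 \widehat\bXi_\psi=\Z+\sum_{k=1}^q\frac{1-\psi_k(f)}{f_k}\,\mathbf\Pi_k\Z ,
\end{equation}
his $h_k$ being $(1-\psi_k)/f_k$. We allow arbitrary real Borel functions $\psi_k$. Let $\Rk(\psi)$ be the risk at $(\bXi,\bSig)$ and let $\Rk^*=\inf_\psi\Rk(\psi)$, the infimum being taken separately at each $(\bXi,\bSig)$. Our main result, Proposition~\ref{main}, turns any minimax $\psi^0$ into a $\widehat\psi$ such that, for all $(\bXi,\bSig)$,
\[
 mp-\Rk(\widehat\psi)\ge\Bigl(1-\frac1N\Bigr)\{mp-\Rk(\psi^0)\},\qquad
 \Rk(\widehat\psi)-\Rk^*\le C\kappa^4\,\frac{qN}{\nu}(\log N)^{5/2},
\]
with an absolute constant $C$. For comparison, the excess risk of the Efron--Morris estimator of~\cite{K13} at $\bXi=\mathbf 0$ is at least $q^2N/(2\nu)$. Proposition~\ref{lower} shows that no member of the class has worst-case excess risk of smaller order than $qN/\nu$ once $\nu\ge C_0q^2(\log\nu)^4$.

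For the real model, many further minimax estimators were given by Tsukuma and Kubokawa~\cite{TK07,TK15}, Tsukuma~\cite{T09}, and Yuasa and Kubokawa~\cite{YK}. These are dominance results and do not bound $\Rk-\Rk^*$. The closest oracle inequality known to us is that of Matsuda~\cite{Mat}: for known $\bSig$, the Efron--Morris estimator is within $2p(p+1)$ of the best linear estimator. Gavish, Leeb and Romanov~\cite{GLR} found the asymptotically optimal shrinker in the real model~(\ref{model}), for a mean of fixed rank and unweighted squared error. Asymptotic rules for means of growing rank under rotationally invariant noise were derived by Troiani {\it et al.}~\cite{Tro} and Pourkamali and Macris~\cite{PM}. These asymptotic results do not give minimaxity in finite samples.

Our construction truncates a given estimator to a confidence band for the optimal shrinkage function, and it combines three earlier ideas. Truncation to the range of the optimal rules goes back to Stein~\cite{S64} and Brewster and Zidek~\cite{BZ}. Multiscale confidence bands for monotone functions were developed by D\"umbgen~\cite{D}. Changing variables in an eigenvalue density, and using the resulting quadratic equation for a Stieltjes transform, is the loop equation method; see Johansson~\cite{J}.

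Section~\ref{prelim} fixes notation and records the basic identities. Section~\ref{best} identifies the best invariant estimator. Section~\ref{alt} constructs the new estimators and gives the upper and lower bounds. The calculations on eigenvalues are in the Appendix.

\section{Preliminaries: Notation and basic identities}\label{prelim}
\subsection{Notation}
We write $A\lesssim B$ or $A=O(B)$ if $|A|\le CB$ for an absolute constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$. The Euclidean or Frobenius norm is $|\cdot|$, and $\|\cdot\|_s$ is the $L^s$ norm of a random variable. We put $w[u,v]=\{w(u)-w(v)\}/(u-v)$ and $w[u,u]=w'(u)$. A \emph{dyadic number} is an integer power of $2$. A \emph{dyadic interval} is $[c,c+R)$ with $R$ dyadic and $c\in R\mathbb Z$. Finally $Y=\sum_k1/f_k$. By invariance we take $\bSig=\bI_p$ throughout.

\subsection{The unbiased risk estimate}
The next lemma is Proposition~3 of~\cite{K13} for $\beta=2$, rewritten in terms of $\varphi=\psi-1$. For $\beta=1$ see~\cite{K91} or equation~(4.3) of~\cite{YK}.

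\begin{lem}[Konno]\label{sure}
Let $\varphi$ be constant, or smooth with compact support in $\{0<f_1<\dots<f_q\}$. If $m>p$, then $\Rk(\psi)=mp+\E\Delta$, where
\[
 \Delta=\sum_k\biggl\{\frac{(n+p+\ep)\varphi_k^2-2(m-p-\ep)\varphi_k}{f_k}
 -\Bigl(\frac2\beta\frac{\partial}{\partial f_k}+\sum_{j\ne k}\frac2{f_k-f_j}\Bigr)(\varphi_k^2+2\varphi_k)\biggr\}.
\]
If $p>m$, the same holds with $(n,m,p)$ replaced by $(\nu,p,m)$.
\end{lem}

The loss of~(\ref{class}) equals
\begin{equation}\label{loss}
 |\Z-\bXi|^2+\sum_k\Bigl\{\frac{\varphi_k^2}{f_k^2}|\mathbf\Pi_k\Z|^2-\frac{2\varphi_k}{f_k}\operatorname{Re}\Tr\bigl((\Z-\bXi)^*\mathbf\Pi_k\Z\bigr)\Bigr\}.
\end{equation}
The conditional means given $f$ of the coefficients of $\varphi_k^2$ and $\varphi_k$ are determined by the risks of smooth compactly supported $\varphi$. Hence Lemma~\ref{sure} and the law of $f$ determine $\Rk(\psi)\in[0,\infty]$ for every Borel $\psi$.

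If $p>m$, then $(\Z\bS^{-1}\Z^*)^{-1}\sim W_m((\Z\Z^*)^{-1},\nu)$ given $\Z$. So $f$ has the same law as in the model with dimensions $(\nu,p,m)$ and mean $\bXi^*$, and each $\psi$ has the same risk in the two models. The substitution preserves $q,\nu,N,\kappa$. \emph{In all constructions and proofs we therefore assume $m>p$}, so that $q=p$ and $\nu=n$.

The Efron--Morris estimator has $\psi^{EM}_k=N/(n+p+\ep)$, and Lemma~\ref{sure} gives
\begin{equation}\label{EM}
 mp-\Rk(\psi^{EM})=\frac{(m-p-\ep)^2}{n+p+\ep}\,\E Y\ge\frac{\E Y}{N}.
\end{equation}

\subsection{The distribution of the eigenvalues}
Put $r_k=f_k/(1+f_k)$. The noncentral density of $f$ is due to James~\cite{James}. We need only the following property of it.

\begin{lem}\label{dens}
The density $\varrho$ of $f$ is
\[
 \varrho(f)=G(r)\prod_{i<j}(f_j-f_i)^\beta\prod_kf_k^{\beta(m-p-\ep)/2}(1+f_k)^{-\beta N/2},
\]
where $G$ is a symmetric entire function with nonnegative Taylor coefficients and $G(0)>0$.
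\end{lem}
\begin{proof}
For $\bXi=\mathbf0$ this is the classical null density, with $G$ constant. In that case $\Z=\mathbf O_1\operatorname{Diag}(\sqrt{r_k})\mathbf O_2\mathbf W^{1/2}$, where $\mathbf W=\Z^*\Z+\bS$, the matrices $\mathbf O_1$ and $\mathbf O_2$ are uniformly distributed with orthonormal columns, and the four factors are independent. Averaging the likelihood ratio given $r$ shows that, in general, $G(r)$ is a positive multiple of $\E\exp(\sum_k\sqrt{r_k}\,\omega_k)$, where $\omega_k=\beta\operatorname{Re}(\mathbf O_2\mathbf W^{1/2}\bXi^*\mathbf O_1)_{kk}$. The vector $\omega$ has all exponential moments, and its law is invariant under permutations and sign changes. Only even moments survive when the exponential is expanded.
\end{proof}

Let $x_k=\log r_k$. On $\mathcal W=\{x_1<\dots<x_p<0\}$ the density of $x$ is proportional to $\exp\{\beta(U+V)/2\}$, where
\begin{align*}
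 U(x)&=N\sum_kx_k+\frac2\beta\log G(e^{x_1},\dots,e^{x_p}),\\
 V(x)&=\sum_{i\ne j}\log\Bigl|\sinh\frac{x_i-x_j}2\Bigr|+\sum_kv(x_k),\qquad v(s)=(n-p-\ep)\log(1-e^s)-ns.
\end{align*}
The function $V$ is known. The function $U$ is unknown, but by Lemma~\ref{dens} it is symmetric and convex. Define $z_k^*=\partial U/\partial x_k$ and $\zeta_k=z_k^*/(1+f_k)$. Symmetry, convexity and the monotonicity of $G$ give
\begin{equation}\label{mono}
 N\le z_1^*\le\dots\le z_p^* ,
\end{equation}
and differentiation gives
\begin{equation}\label{score}
 \frac2\beta\frac{\partial\log\varrho}{\partial f_k}=\frac{\zeta_k-(n+p+\ep)}{f_k}+\sum_{j\ne k}\frac2{f_k-f_j}.
\end{equation}

\section{The best invariant estimator}\label{best}
\subsection{A formula for the excess risk}
\begin{pro}\label{oracle}
For every Borel $\psi$,
\[
 \Rk(\psi)-\Rk^*=\E\sum_k\rho_k(\psi),\qquad \rho_k(\psi)=\frac{\zeta_k}{f_k}\Bigl(\psi_k-\frac N{\zeta_k}\Bigr)^2 .
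\]
Moreover $\zeta_k=\E[\Theta_k\mid f]$, where $\Theta_k=|\bS a_k|^2/(a_k^*\bS a_k)$ and $a_k\neq0$ solves $\Z^*\Z a_k=f_k\bS a_k$. In particular,
\begin{equation}\label{ray}
 \E[\lambda_{\min}(\bS)\mid f]\le\zeta_k\le\E[\Tr\bS\mid f].
\end{equation}
\end{pro}
\begin{proof}
For smooth compactly supported $\varphi$, integrate by parts in Lemma~\ref{sure} and use~(\ref{score}). This gives
\[
 \Rk(\psi)=mp+\E\sum_k\{\zeta_k\varphi_k^2-2(N-\zeta_k)\varphi_k\}/f_k ,
\]
which identifies the conditional means of the coefficients in~(\ref{loss}). So for every $\psi$ the conditional risk given $f$ is $\sum_k\rho_k(\psi)$ plus the conditional risk of $\psi_k=N/\zeta_k$. The second assertion follows from $|\mathbf\Pi_k\Z|^2=f_k\Theta_k$.
\end{proof}

\subsection{Linear inequalities for the best invariant estimator}
Let $g$ be continuous and piecewise smooth, with compact support in $(-\infty,0)$ and $|g'|\le1/2$. We call $(g,J)$ a \emph{move} in each of three cases: $J=\{1,\dots,p\}$; $J=\{k,\dots,p\}$ and $g\ge0$; $J=\{1,\dots,k\}$ and $g\le0$. Put $(Tx)_i=x_i+g(x_i)1\{i\in J\}$ and, for $z\in\mathbb R^p$,
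\[
 Q_{g,J}(z)=\sum_{i\in J}\Bigl\{z_ig(x_i)+\frac2\beta\log\bigl(1+g'(x_i)\bigr)\Bigr\}+V(Tx)-V(x).
\]
This is an affine function of $z$ with observable coefficients.

\begin{lem}\label{move}
For every move and every $L>0$, $\PP\{Q_{g,J}(z^*)>L\}\le e^{-L/2}$.
\end{lem}
\begin{proof}
The map $T$ is injective and sends $\mathcal W$ into itself. If $\pi$ is the density of $x$, then $\E[\pi(Tx)\det T'(x)/\pi(x)]\le1$. Convexity gives $U(Tx)-U(x)\ge\sum_{i\in J}z_i^*g(x_i)$. Hence $\E\exp\{\beta Q_{g,J}(z^*)/2\}\le1$, and Markov's inequality applies.
\end{proof}

\section{Alternative estimators}\label{alt}
\subsection{Minimaxity and the oracle inequality}
Fix a sufficiently large absolute integer $a$. Implied constants will not depend on $a$. Put
\[
 L=a^2\log N,\qquad \zeta_-=\frac{(n-p)^2}{32n},
\]
and let $\delta$ be the largest dyadic number not exceeding $N^{-2a}$. A \emph{trapezoid} with vertices $b_1<b_2<b_3<b_4$ is a continuous function that vanishes outside $[b_1,b_4]$, is constant on $[b_2,b_3]$, and is linear on the two remaining intervals. Its height may have either sign. Let $\mathcal D$ be the set of moves for which $g$ is a trapezoid with vertices in $[-L,0)\cap\delta\mathbb Z$ and height in $\delta\mathbb Z$. There are at most $N^{12a}$ of them. Define the observable polyhedron
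\begin{align*}
 \cC=\bigl\{z:\ &z_1\le\dots\le z_p,\quad z_k\ge\max\{N,\zeta_-(1+f_k)\}\ \text{for all }k,\\
 &Q_{g,J}(z)\le L\ \text{for all }(g,J)\in\mathcal D\bigr\}.
\end{align*}
Let $z_k^-$ and $z_k^+\le\infty$ be the infimum and supremum of $z_k$ over $\cC$. Each is the value of a linear program.

Given $\psi^0$, put $\psi^1=(1-1/N)\psi^0+\psi^{EM}/N$. If $(n-p)^2<nL$, set $\widehat\psi=\psi^0$. Otherwise set
\begin{equation}\label{est}
 \widehat\psi_k=\operatorname{median}\Bigl\{\frac{N(1+f_k)}{z_k^+},\ \psi_k^1,\ \frac{N(1+f_k)}{z_k^-}\Bigr\},
\end{equation}
with $\widehat\psi_k=1$ when $\cC$ is empty.

\begin{pro}\label{main}
There is an absolute constant $C$ with the following property. Let $\beta\in\{1,2\}$, $n>p$ and $|m-p|>\ep$, and let $\widehat\bXi_{\psi^0}$ be any minimax estimator of the form~$(\ref{class})$. Then, for all $(\bXi,\bSig)$,
\par\smallskip\noindent
{\rm (i)} $mp-\Rk(\widehat\psi)\ge(1-1/N)\{mp-\Rk(\psi^0)\}$, so that $\widehat\bXi_{\widehat\psi}$ is minimax;
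\par\smallskip\noindent
{\rm (ii)} $\Rk(\widehat\psi)\le\Rk^*+C\kappa^4\,(qN/\nu)\,(\log N)^{5/2}$.
\end{pro}
\begin{proof}
If $(n-p)^2<nL$, then (i) is trivial, and (ii) follows from $\Rk(\psi^0)\le mp\le\kappa^4(pN/n)L^{5/2}$. So assume
\begin{equation}\label{big}
 (n-p)^2\ge nL .
\end{equation}
Then $n-p\ge L$ and $\zeta_-\ge1$. Hence $0\le\widehat\psi_k\le N$, and
\begin{equation}\label{crude}
 \rho_k(\widehat\psi)\le N^2(\zeta_k+\zeta_k^{-1})/f_k .
\end{equation}
Section~\ref{a2} defines an event $\cE$, determined by $f$, with $\PP(\cE^c)\lesssim N^{2-a}$, on which $z^*\in\cC$ and $f_1\ge N^{-a}$. By~(\ref{crude}), H\"older's inequality and Lemma~\ref{mom},
\begin{equation}\label{fail}
 \E\Bigl[1_{\cE^c}\sum_k\rho_k(\widehat\psi)\Bigr]\le N^2\|Y\|_{5/4}\bigl\|\max_k(\zeta_k+\zeta_k^{-1})\bigr\|_{10}\PP(\cE^c)^{1/10}\le N^{-3}\E Y\le1
\end{equation}
for large $a$.

On $\cE$ the interval onto which~(\ref{est}) projects $\psi_k^1$ contains $N/\zeta_k$, so $\rho_k(\widehat\psi)\le\rho_k(\psi^1)$. Proposition~\ref{oracle}, the convexity of the risk and~(\ref{EM}) now give
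\[
 \Rk(\widehat\psi)\le\Rk(\psi^1)+\frac{\E Y}{N^{3}}\le\Bigl(1-\frac1N\Bigr)\Rk(\psi^0)+\frac{mp}N-\frac{\E Y}{N^2}+\frac{\E Y}{N^3}.
\]
This proves (i).

For (ii) it remains to bound $\E[1_\cE\sum_k\rho_k(\widehat\psi)]$. By~(\ref{crude}) and~(\ref{ray}), the indices with $f_k>N^a$ contribute at most $2N^{2-a}np^2\le1$. Every other $x_k$ lies in one of the cells $I$ of Section~\ref{a2}. For such $k$ write $\widehat\psi_k=N(1+f_k)/\widehat z_k$ with $z_k^-\le\widehat z_k\le z_k^+$. Since $z_k^*\ge N$ and $\widehat z_k\ge\zeta_-(1+f_k)$,
\[
 \rho_k(\widehat\psi)=\frac{N^2(1+f_k)(\widehat z_k-z_k^*)^2}{f_kz_k^*\widehat z_k^{\,2}}
 \lesssim\kappa^4\,\frac Nn\cdot\frac{(z_k^+-z_k^-)^2}{nf_k(1+f_k)} .
\]
By Lemma~\ref{local}, the last fraction sums over $x_k\in I$ to $O(L^{3/2}M(I)^2/\mu(I))$. By Lemma~\ref{sum}, the expected total over all cells is $O(pL^{5/2})$. This proves (ii).
\end{proof}

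\begin{cor}
If $n\ge p+q$, the minimax estimator $\widehat\bXi_{\widehat\psi}$ satisfies
\[
 \sup_{\bXi,\bSig}\frac{\Rk(\widehat\psi)-\Rk^*}{mp}\le16\,C\Bigl(\frac1\nu+\frac1{\max(m,p)}\Bigr)(\log N)^{5/2}.
\]
\end{cor}
\begin{proof}
Here $\kappa\le2$, $N=\nu+\max(m,p)$ and $mp=q\max(m,p)$.
\end{proof}

\begin{remark}
At $\bXi=\mathbf0$ we have $\Rk^*=0$, and $\E Y=np/(m-p-\ep)$ for $m>p$. By~(\ref{EM}), the excess risk of the Efron--Morris estimator there is $q(q+\ep)N/(\nu+q+\ep)\ge q^2N/(2\nu)$. For bounded $\kappa$, the uniform bound (ii) is smaller by a factor of order $q/(\log N)^{5/2}$. Any of the minimax estimators in Section~4 of~\cite{K13} may serve as $\psi^0$.
\end{remark}

\subsection{A lower bound}
\begin{pro}\label{lower}
There are absolute constants $c,C_0>0$ such that, if $\nu\ge C_0q^2(\log\nu)^4$, every estimator of the form~$(\ref{class})$, minimax or not, satisfies
\[
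 \sup_{\bXi,\bSig}\{\Rk(\psi)-\Rk^*\}\ge c\,qN/\nu .
\]
\end{pro}
\begin{proof}
We use Assouad's hypercube argument. Let $\ell=KN$, where $K$ is a large absolute constant. Let $\Z_0$ be normal with mean $\sqrt{\ell-m}\,(\bI_p,\mathbf0)'$ and identity covariance. For $\sigma\in\{0,1\}^p$ put
\[
 \tau_k=1-\frac k{2p}+\frac{\sigma_k}{4\sqrt n}\in[1/2,1],\qquad\bD=\operatorname{Diag}(\tau_k),\qquad\Z=\Z_0\bD^{-1/2}.
\]
As $\bD^{-1}\ge\bI_p$, this is the marginal law of $\Z$ in~(\ref{model}) under a normal prior on $\bXi$, with $\bSig=\bI_p$.

The $1/f_k$ are the eigenvalues of $\bD^{1/2}\bS\bD^{1/2}(\Z_0^*\Z_0)^{-1}$, and $\bD^{1/2}\bS\bD^{1/2}\sim W_p(\bD,n)$. Changing one $\sigma_k$ multiplies $\tau_k$ by a number $s$ with $|s-1|\le1/(2\sqrt n)$. The Kullback--Leibler divergence between the two Wishart laws is $\beta n(s-1-\log s)/2\le1/4$. So the two laws of $f$ are within total variation distance $1/2$. Consequently, for uniformly distributed $\sigma$, the statistic $\widehat\tau_k=\ell\psi_k(f)/(Nf_k)$ satisfies $|\widehat\tau_k-\tau_k|\ge1/(8\sqrt n)$ with probability at least $1/4$.

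By Lemma~\ref{pert}, with probability at least $7/8$,
\begin{equation}\label{close}
 \Bigl|\frac{\ell}{f_k\zeta_k}-\tau_k\Bigr|\le\frac1{16\sqrt n},
\end{equation}
which implies $f_k\zeta_k\ge\ell/2$. So with probability at least $1/8$,
\[
 \rho_k(\psi)=\frac{N^2f_k\zeta_k}{\ell^2}\Bigl(\widehat\tau_k-\frac\ell{f_k\zeta_k}\Bigr)^2\ge\frac{N}{512Kn}.
\]
Sum over $k$, apply Proposition~\ref{oracle}, and bound the prior average by the supremum.
\end{proof}

\begin{remark}
Under the condition of Proposition~\ref{lower} we have $\kappa\le2$. Thus $qN/\nu$ is then the optimal worst-case excess risk up to the factor $(\log N)^{5/2}$, and requiring exact minimaxity costs at most this factor. For smaller $\nu$ the upper bound holds, but we do not claim that it is sharp. The constants and the power of $\kappa$ have not been optimized, and the linear programs, although of polynomial size, are very large.
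\end{remark}

\appendix
\section{Appendix}
Sections~\ref{a1}--\ref{a3} supply the estimates for Proposition~\ref{main} and assume~(\ref{big}). Section~\ref{a4} supplies the estimate for Proposition~\ref{lower}.

\subsection{Moments and extreme eigenvalues}\label{a1}
\begin{lem}\label{mom}
We have $\E Y\le np$, $\|Y\|_{5/4}\lesssim N^6\E Y$, and $\|\max_k(\zeta_k+\zeta_k^{-1})\|_{10}\lesssim N^2$. For an absolute $c>0$, $\PP(\min_k\zeta_k<\zeta_-)\lesssim pe^{-cL}$.
\end{lem}
\begin{proof}
Given the other columns of $\Z$, the variable $\beta/\{(\Z^*\Z)^{-1}\}_{jj}$ is noncentral chi-square with $\beta(m-p+1)\ge3$ degrees of freedom. It is stochastically larger than the central one. Hence $\E Y=n\E\Tr(\Z^*\Z)^{-1}\le np$, and $\lambda=\lambda_{\min}(\Z^*\Z)$ satisfies $\|1/\lambda\|_{4/3}\lesssim p$.

Let $s$ be the smallest singular value of $\bXi$. Then $s\le\sqrt\lambda+|\Z-\bXi|$, so
\[
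 (1+s^2)Y\le(1+s^2)\Tr\bS/\lambda\le\{2+(1+2|\Z-\bXi|^2)/\lambda\}\Tr\bS .
\]
H\"older's inequality gives $(1+s^2)\|Y\|_{5/4}\lesssim N^5$. Jensen's inequality gives $\E Y\ge1/\E\lambda\ge1/(m+s^2)$. This proves the second bound. The third follows from~(\ref{ray}), because $\beta/(\bS^{-1})_{jj}\sim\chi^2_{\beta(n-p+1)}$ and $n-p\ge L$.

By the bidiagonal model of Dumitriu and Edelman~\cite{DE}, the eigenvalues of $\bS$ are distributed as those of $\mathbf B\mathbf B'$. Here $\mathbf B$ is bidiagonal with independent entries $\beta^{-1/2}\chi_{\beta j}$, where $j=n,\dots,n-p+1$ along the diagonal and $j=p-1,\dots,1$ along the subdiagonal. Put $t=(n-p)/(8\sqrt n)\ge\sqrt L/8$. By Gaussian concentration, every entry is within $t$ of its $\sqrt j$, except with probability $O(pe^{-cL})$. Since $\sqrt{n-i}-\sqrt{p-i}\ge4t$ for $0\le i<p$, Gershgorin's theorem then gives $(\mathbf B+\mathbf B')/2\ge2t\bI_p$. Hence $\lambda_{\min}(\mathbf B\mathbf B')\ge4t^2=2\zeta_-$. Finally, by~(\ref{ray}), $\min_k\zeta_k<\zeta_-$ implies $\PP\{\lambda_{\min}(\bS)<2\zeta_-\mid f\}>1/2$. Apply Markov's inequality.
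\end{proof}

\subsection{A partition of the spectrum}\label{a2}
For each $j\in\mathbb Z$, divide $[-2^{j+1},-2^j)$ into dyadic intervals of length $2^{-6}\min(1,2^j)$. Those that meet $[-\log(1+N^a),-\log(1+N^{-a})]$ are called \emph{base cells}. There are $O(L)$ of them, and they contain every $x_k$ with $N^{-a}\le f_k\le N^a$. For a dyadic subinterval $I=[c,c+R)$ of a base cell, put $f_I=e^c/(1-e^c)$ and
\begin{gather*}
 \mu(I)=nf_I(1+f_I)R^2,\qquad P(I)=\sum_{j=1}^p\frac{R^2}{R^2+\sinh^2\{(x_j-c)/2\}},\\
 M(I)=\mu(I)+P(I)+\sqrt L .
\end{gather*}
For $|s-c|\le8R$ we have $e^s/(1-e^s)\asymp f_I$, and so $R^2|v''(s)|\lesssim\mu(I)$. A base cell has $R\asymp1/(1+f_I)$ and $\mu(I)\asymp ne^c$. In particular $M(I)\lesssim N$ for all $I$.

Starting from the base cells, bisect an interval whenever $\mu(I)>P(I)+\sqrt L$. The final intervals are the \emph{cells}. Bisection changes $\mu$ and $P$ by bounded factors. Hence
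\begin{equation}\label{stop}
 \mu(I)\asymp P(I)+\sqrt L\qquad\text{for each cell that is not a base cell.}
\end{equation}
Every cell therefore has $R\gtrsim N^{-a-1}$, and only $O(L)$ different lengths occur.

\begin{lem}\label{sum}
With the sum taken over the cells that contain some $x_k$, we have $\E\sum_IM(I)^2/\mu(I)\lesssim pL$.
\end{lem}
\begin{proof}
The sum of $P(I)$ over the dyadic intervals of one length is $O(p)$. By~(\ref{stop}), the cells that are not base cells contribute $O(\sum_I\{P(I)+\sqrt L\})=O(pL)$.

A base cell that was not bisected contributes $O(\{P(I)^2+L\}/(ne^c))$. If $x_k\in I$, then $e^{-c}\asymp1+1/f_k$. So the terms with $L$ have expected sum $O(L(p+\E Y)/n)=O(pL)$. As there are $O(L)$ base cells, it remains to show that $\E P(I)^2\lesssim nps$ for each of them, where $s=e^c$.

Put $w_k=s/(s+f_k)$. The $k$-th term of $P(I)$ is at most $4e^{-|x_k-c|}\le4s+8w_k$. Integrate the derivative $\partial(f_kw_k\varrho)/\partial f_k$, whose boundary terms vanish, sum over $k$, and use~(\ref{score}). This gives
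\[
 \E\Bigl[\frac2\beta\sum_kw_k^2+\sum_{j\ne k}w_jw_k\Bigr]=\E\sum_kw_k(n+p+\ep-\zeta_k).
\]
By~(\ref{mono}), $\zeta_k\ge(n+p+\ep)/(1+f_k)$, so $n+p+\ep-\zeta_k\le2nf_k$. Hence $\E(\sum_kw_k)^2\le2nps$. Also $(ps)^2\le nps$, which completes the proof.
\end{proof}

Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[-5,5]$ and supported in $[-6,6]$. For dyadic $\eta\in[1/(2N),1]$ and $s\in\eta\mathbb Z\cap[-4,4]$, put
\[
 \xi=s+\sqrt{-1}\,\eta,\qquad w_\xi(u)=\chi(u)^2/(u-\xi).
\]
The \emph{auxiliary moves} have $J=\{1,\dots,p\}$ and $g$ equal to the real or imaginary part of $\pm c_0\eta^2Rw_\xi((\,\cdot-c)/R)$. Here $c_0$ is a small absolute constant, and $[c,c+R)$ ranges over the dyadic subintervals of base cells with $R\ge\delta$. This is a nonrandom family of $O(LN^{2a+1})$ moves.

Let $\cE$ be the event that $f_1\ge N^{-a}$, that $\min_k\zeta_k\ge\zeta_-$, and that $Q_{g,J}(z^*)\le L$ for all moves in $\mathcal D$ and all auxiliary moves. We have $\PP(f_1<N^{-a})\le N^{-a}\E Y$. So Lemmas~\ref{move} and~\ref{mom} give $\PP(\cE^c)\lesssim N^{2-a}$ for large $a$. By~(\ref{mono}), $z^*\in\cC$ on $\cE$.

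\subsection{The width of the confidence band}\label{a3}
\begin{lem}\label{local}
Almost surely on $\cE$, every cell $I=[c,c+R)$ satisfies
\[
 \sum_{k:\,x_k\in I}(z_k^+-z_k^-)^2\lesssim L^{3/2}M(I)^2/R^2 .
\]
\end{lem}
\begin{proof}
Write $M=M(I)$, $u_i=(x_i-c)/R$ and $\cJ=\{i:|u_i|\le8\}$. Then $|\cJ|\lesssim M$. Sums below run over $\cJ$ unless stated otherwise.

\smallskip\noindent{\it Step 1: expansion of $Q$.}
Let $\vartheta(s)=\log\{\sinh(s/2)/s\}$, a smooth even function. If $|u_i|\le6$, the derivative of $V-\sum_{j\ne l}\log|u_j-u_l|$ with respect to $u_i$ is $\Phi(u_i)$, where, with $y=c+Ru$,
\[
 \Phi(u)=R\Bigl\{v'(y)+\sum_{j\notin\cJ}\coth\frac{y-x_j}2+2\sum_{j\in\cJ}\vartheta'(y-x_j)\Bigr\}.
\]
On $[-6,6]$ we have $|\Phi'|\lesssim\mu(I)+P(I)\le M$. For the same reason, the Hessian in the coordinates lying in $[-6,6]$ has absolute row sums $O(M)$ as long as they stay there. Put $\Phi_0=\Phi-\Phi(0)$, and associate with $z$ the vector $d_i=Rz_i+\Phi(0)$. Let $d^*$ and $d^\pm$ correspond to $z^*$ and $z^\pm$.

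Consider a move with $g(y)=tRw((y-c)/R)$, where $w$ is supported in $[-6,6]$. Put $w_i=w(u_i)1\{i\in J\}$. Taylor's formula gives
\begin{align}
 Q_{g,J}(z)={}&t\sum_iw_i\{d_i+\Phi_0(u_i)\}+\sum_{i\ne j}\log\Bigl(1+t\frac{w_i-w_j}{u_i-u_j}\Bigr)\notag\\
 &+\frac2\beta\sum_{i\in J}\log\{1+tw'(u_i)\}+O\Bigl(Mt^2\sum_iw_i^2\Bigr).\label{expand}
\end{align}
Suppose that $J=\{1,\dots,p\}$, $t>0$, and $Q_{\pm g,J}(z)\le L$ for both signs. Expanding the logarithms, we obtain
\begin{equation}\label{loop}
 \sum_iw_i\{d_i+\Phi_0(u_i)\}+\sum_{i,j}w[u_i,u_j]+\ep\sum_iw'(u_i)=O\Bigl(\frac Lt+tH(w)\Bigr),
\end{equation}
where $H(w)=M\sum_i|w_i|^2+\sum_{i,j}|w[u_i,u_j]|^2$.

\smallskip\noindent{\it Step 2: each interval of length $h$ in $[-4,4]$ contains $O(Mh+\sqrt L)$ of the $u_i$.}
On $\cE$, relation~(\ref{loop}) holds with $d=d^*$, $w=w_\xi$ and $t=c_0\eta^2$. Put
\[
 \chi_i=\chi(u_i),\quad \alpha_i=\frac{\chi_i^2}{|u_i-\xi|^2},\quad X=\sum_iw_i,\quad\theta=\operatorname{Im}X=\eta\sum_i\alpha_i .
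\]
Direct calculation shows that
\[
 w[u_i,u_j]=-\frac{\chi_i\chi_j}{(u_i-\xi)(u_j-\xi)}+\chi[u_i,u_j]\Bigl(\frac{\chi_i}{u_i-\xi}+\frac{\chi_j}{u_j-\xi}\Bigr).
\]
Hence $\eta^2H(w)\lesssim\theta^2+M\theta$ and $\sum_i|w'(u_i)|\lesssim\theta/\eta+M$. Also $\sum_i\chi_i/(u_i-\xi)=X+O(M)$. The functions $\Phi_0(u)$ and $\sum_j\chi[u,u_j]$, and their derivatives, are $O(M)$ on $[-6,6]$. Replacing them by their values at $s=\operatorname{Re}\xi$ shows that both $\sum_iw_i\Phi_0(u_i)$ and $X^2+\sum_{i,j}w[u_i,u_j]$ are $O(M|X|+M^2)$. Thus~(\ref{loop}) becomes
\[
 \sum_iw_id_i^*=X^2+O\Bigl(M|X|+M^2+\frac\theta\eta+\frac L{c_0\eta^2}+c_0\theta^2\Bigr).
\]
Since $d^*$ is nondecreasing,
\[
 \operatorname{Im}\Bigl(\overline X\sum_iw_id_i^*\Bigr)=-\frac\eta2\sum_{i,j}\alpha_i\alpha_j(d_i^*-d_j^*)(u_i-u_j)\le0 ,
\]
whereas $\operatorname{Im}(\overline XX^2)=|X|^2\theta$. So $|X|\theta$ is bounded by the error term above. As $\theta\le|X|$, the term $c_0\theta^2$ is absorbed when $c_0$ is small, and we obtain $\theta\lesssim M+\sqrt L/\eta$. The interval $[s-\eta,s+\eta]$ contains at most $2\eta\theta$ points. This proves the claim for $h\ge1/N$. For smaller $h$ it follows from $M\lesssim N$.

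\smallskip\noindent{\it Step 3: if $z\in\cC$ and $u_k\in[-1,2]$, then $|d_k|\lesssim M\sqrt L$.}
Let $h\le1$ be the largest dyadic number with $L^{1/(4h)}>|\cJ|$. Since $\sqrt L\le M\lesssim N$,
\begin{equation}\label{hsize}
 1/h\lesssim1+\log M/\log L\lesssim\min(L,\,M/\sqrt L).
\end{equation}
Let $A(b)=\#\{i\ge k:u_i\le b\}$. Then $A(2)\ge1$ and $A(3)\le|\cJ|$. So some $b\in\{2,2+h,\dots,3-h\}$ has $A(b+h)\le L^{1/4}A(b)$. Take for $w$ the trapezoid of height $1$ with vertices $-2,-1,b,b+h$, and take $t=h/2$ and $J=\{k,\dots,p\}$. This move belongs to $\mathcal D$, because $Rt$ is dyadic and $Rt\gtrsim N^{-a-2}$.

In~(\ref{expand}), the pairs with exactly one index in $J$ contribute nonnegative terms. For $i,j\in J$, the quantity $|w[u_i,u_j]|$ is at most $\min(1/h,1/|u_i-u_j|)$, and it vanishes unless one of the two points is at most $b+h$. For $u_i\in[-1,3]$, Step~2 gives
\[
 \sum_j\min(1/h,\,1/|u_i-u_j|)\lesssim M\log(2/h)+\sqrt L/h .
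\]
Now use $\log(1+y)\ge-2|y|$ for $|y|\le1/2$, together with $d_i\ge d_k$ for $i\in J$ and $\sum_iw_i\ge A(b)\ge1$. We get
\[
 L\ge Q_{g,J}(z)\ge t\sum_iw_i\cdot\Bigl[d_k-O\Bigl(L^{1/4}\{M\log(2/h)+\sqrt L/h\}\Bigr)\Bigr].
\]
By~(\ref{hsize}), $d_k$ is at most a constant times $M\sqrt L$. The lower bound follows in the same way from the reflected trapezoid $w(1-u)$, with $t=-h/2$ and $J=\{1,\dots,k\}$.

\smallskip\noindent{\it Step 4: if $z\in\cC$, $k\le l$ and $x_k,x_l\in I$, then $\sum_{i=k}^l(d_i-d_i^*)=O(ML)$.}
Take dyadic numbers $h\in(\sqrt L/(4M),\sqrt L/(2M)]$ and $t\in(1/(16M),1/(8M)]$. Let $w$ be the trapezoid that equals $1$ on $[h\lfloor u_k/h\rfloor,\,h\lfloor u_l/h\rfloor+h]$ and has sloping sides of width $h$. The two moves with $\pm t$ and $J=\{1,\dots,p\}$ belong to $\mathcal D$.

Write $w$ as the difference of two monotone ramps. For a ramp centred at $b$, the divided difference at $u_i,u_j$ is $O(1/(h+|u_i-b|+|u_j-b|))$. By Step~2 and $|\cJ|\lesssim M$, there are $O(2^jhM)$ points within distance $2^jh$ of $b$, for each $j\ge0$. Each of the $O(L)$ scales therefore contributes $O(M^2)$ to $H(w)$, and $H(w)\lesssim M^2L$.

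Subtracting the relations~(\ref{loop}) for $d$ and $d^*$ gives $\sum_iw_i(d_i-d_i^*)=O(ML)$. By Step~2, only $O(\sqrt L)$ indices outside $\{k,\dots,l\}$ have $w_i\ne0$. By Step~3, each contributes $O(M\sqrt L)$. The claim follows.

\smallskip\noindent{\it Step 5: conclusion.}
Now restrict all indices to those with $x_i\in I$. Fix a level $y$, and let $k_0$ be the least index with $d_{k_0}^+>y$, if there is one. Choose $z\in\cC$ with $d_{k_0}>y$. The indices $i\ge k_0$ with $d_i^*<y$ are consecutive, and each has $d_i>y$. So Step~4 gives
\[
 \sum_{k:\,d_k^*<y<d_k^+}(y-d_k^*)\le\sum_{i\ge k_0:\,d_i^*<y}(d_i-d_i^*)\lesssim ML .
\]
By Step~3 the left side vanishes unless $|y|\lesssim M\sqrt L$. Integrating over $y$ yields $\sum_k(d_k^+-d_k^*)^2\lesssim M^2L^{3/2}$. The symmetric argument bounds $\sum_k(d_k^*-d_k^-)^2$. Since $d_k^+-d_k^-=R(z_k^+-z_k^-)$, the lemma follows.
\end{proof}

\subsection{Perturbation of separated eigenvalues}\label{a4}
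\begin{lem}\label{pert}
In the setting of the proof of Proposition~$\ref{lower}$, let $K$ and $C_0$ be sufficiently large absolute constants. Then, for each $\sigma$ and $k$, inequality~$(\ref{close})$ holds with probability at least $7/8$ under the joint law of $(\bXi,\Z,\bS)$.
\end{lem}
\begin{proof}
Write $\bD^{1/2}\bS\bD^{1/2}=n(\bD+\bE_1)$ and $\Z_0^*\Z_0=\ell(\bI_p+\bE_2)$. Then $\E(\bE_2)_{kk}^2\le4/\ell\le4/(Kn)$. By Bernstein's inequality there is a number $b\asymp\sqrt{(\log n)/n}$ such that the event $\mathcal A$, that all entries of $\bE_1$ and $\bE_2$ have modulus at most $b$, has probability at least $1-n^{-10}$. The hypothesis on $n$ gives
\[
 bp\log(2p)\lesssim C_0^{-1/2},\qquad \gamma:=b^2p\log(2p)\lesssim(C_0n)^{-1/2}.
\]

On $\mathcal A$, the entries of $(\bI_p+\bE_2)^{-1}-\bI_p+\bE_2$ are $O(pb^2)$. The matrix $\mathbf B=(\bD+\bE_1)(\bI_p+\bE_2)^{-1}$ has eigenvalues $\lambda_k=\ell/(nf_k)$, and the entries of $\mathbf B-\bD$ are $O(b)$. Any eigenpair $(\lambda,w)$ of $\bD+t(\mathbf B-\bD)$, $0\le t\le1$, satisfies
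\begin{equation}\label{ev}
 |\lambda-\tau_j|\,|w_j|\lesssim b\sum_i|w_i|\qquad\text{for all }j .
\end{equation}
Hence $1\lesssim b\sum_j|\lambda-\tau_j|^{-1}$. The $\tau_j$ are at least $1/(4p)$ apart, so all terms except the nearest contribute only $O(bp\log(2p))$. Thus $\lambda$ is within $O(b)$ of some $\tau_j$. By continuity in $t$ and the ordering of the eigenvalues, $\lambda_k=\tau_k+O(b)$.

By~(\ref{ev}), the eigenvector $w$ of $\mathbf B$ for $\lambda_k$ can be normalized so that $w_k=1$, $\sum_j|w_j|\le2$, and $|w_j|\lesssim b/|\tau_j-\tau_k|$ for $j\ne k$. We may take $a_k=\bD^{1/2}(\bI_p+\bE_2)^{-1}w$ in Proposition~\ref{oracle}. Then $\bS a_k=n\lambda_k\bD^{-1/2}w$, and
\[
 \Theta_k=n\lambda_k\frac{w^*\bD^{-1}w}{w^*(\bI_p+\bE_2)^{-1}w}
 =\frac{n\lambda_k}{\tau_k}\cdot\frac{|w|^2+O(\gamma)}{|w|^2-(\bE_2)_{kk}+O(\gamma)} .
\]
Let $\Gamma_k=\min\{\ell/(f_k\tau_k),2n\}$. This is a function of $f$, and on $\mathcal A$ it equals $n\lambda_k/\tau_k\ge n/2$. Off $\mathcal A$ use $\Theta_k\le\Tr\bS$. Since $\zeta_k=\E[\Theta_k\mid\bXi,f]$, we obtain
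\[
 \E|\zeta_k-\Gamma_k|\le\E|\Theta_k-\Gamma_k|\lesssim(K^{-1/2}+C_0^{-1/2})\sqrt n .
\]
For large $K$ and $C_0$, Markov's inequality shows that, with probability at least $7/8$, the event $\mathcal A$ occurs and $|\zeta_k-\Gamma_k|\le\sqrt n/64$. Then $\zeta_k\ge n/4$, and the left side of~(\ref{close}) equals $\tau_k|\Gamma_k-\zeta_k|/\zeta_k\le1/(16\sqrt n)$.
\end{proof}

\end{document}
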